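# Counterfactual Successive Elimination Revisited: A Counterexample and Short Proofs of Corrected Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can assist a human expert by restricting her choice of label to a conformal prediction set. Straitouri and Gomez Rodriguez treat the choice among $m$ conformal predictors as a bandit problem. Their main theorem states that, under a counterfactual monotonicity assumption, their algorithm has expected regret $O(\sqrt{t\log m\log T})$ at every round $t\le T$. We set out to simplify its proof. However, **the theorem is false as stated, so we cannot prove it at full strength**. We show that the algorithm has linear regret on an instance with two labels and two arms, and that no algorithm attains the stated bound with a universal constant.

We then give short proofs of two corrected statements. With the original feedback and $L$ labels, exponential weights has regret at most $2\sqrt{(L+1)\,t\log m}$, which gives the stated rate for every fixed label set. If the sample and the expert are held fixed within each phase, counterfactual successive elimination attains the stated bound with a universal constant. We also determine the optimal regret under the original feedback up to logarithmic factors.

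## 1 Introduction

One way to help an expert with a classification task is to show her a short list of labels and require her to choose from it (Straitouri et al., 2023). A shorter list makes the choice easier, but it omits the true label more often. Conformal prediction with $m$ calibration samples yields $m$ nested candidate lists, and the best one depends on how experts behave.

Straitouri and Gomez Rodriguez (2024), henceforth SG, propose to learn the best candidate online. They assume that removing wrong labels from a list never turns a success into a failure. One answer then determines the rewards of many candidates, and their algorithm, Counterfactual SE, uses this to run a binary search within each phase of successive elimination. Their Theorem 1 asserts the following.

> **Claim (SG).** Under counterfactual monotonicity, if $T\ge\sqrt m$, Counterfactual SE satisfies $\mathbb E[R(t)]=O(\sqrt{t\log m\log T})$ for all $t\le T$.

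Unfortunately, although each inferred reward is correct, *whether* it can be inferred depends on its value. The averages of inferred rewards are therefore biased. In this work, we show that this bias invalidates the claim, and we identify what can be proved in its place.

### 1.1 Our Contributions

We start by exhibiting an instance on which Counterfactual SE discards the optimal arm with probability tending to one (Theorem 1). Then, we show that a change of algorithm cannot rescue the claim: with enough labels, every algorithm has worst-case regret $\Omega(T^{2/3})$ (Theorem 2).

A correct version of the claim must thus depend on the number of labels or strengthen the model. We prove one version of each kind, each in under half a page.

- The first keeps the original feedback and needs no phases, confidence intervals, monotonicity assumption or condition on $T$ (Theorem 3). Together with Corollary 4, it matches the lower bound up to logarithmic factors.
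- The second keeps the algorithm's structure and the exact bound of the claim, but allows repeated queries on one sample (Theorem 5).

### 1.2 Further Related Work

Our arguments draw on work on missing outcomes, posted prices, and bandits with expert advice.

Mahrooghi et al. (2024) study bandits with missing outcomes and show that ignoring the missingness mechanism can cause linear regret. Theorem 1 is an instance of this phenomenon, in which the algorithm's own inference rule creates the missingness. We are not aware of an earlier report that it affects Counterfactual SE.

In posted pricing, a buyer's answer likewise determines her answers to all higher or all lower prices. Nevertheless, regret of order $T^{2/3}$ is unavoidable (Kleinberg and Leighton, 2003), and Zhang et al. (2023) obtain the same rate for more general threshold problems. Theorem 2 adapts their idea of hiding a small bump in a flat reward curve, and it uses the information argument of Auer et al. (2002). Corollary 4 adapts the discretization used for the matching upper bounds.

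The algorithm in Theorem 3 is EXP4 (Auer et al., 2002), and its analysis is the standard one (Bubeck and Cesa-Bianchi, 2012, Chapter 4). Our only addition is the observation that nested sets leave at most $L+1$ distinct actions per round. Theorem 5 combines the binary search of SG with the usual analysis of successive elimination (Even-Dar et al., 2006; Slivkins, 2019).

## 2 Decision Support Systems as Bandit Problems

We use the model of SG. There are $L$ labels, a classifier $\hat f$ with scores $s(x,y)=1-\hat f_y(x)$, and a fixed calibration set of $m\ge2$ samples whose sorted scores are $q_1\le\dots\le q_m$. Arm $i\in[m]$, which SG denote by $\alpha_i=1-i/(m+1)$, displays the set
$$\mathcal C_i(x)=\{y: s(x,y)\le q_i\}.$$
Hence $\mathcal C_1(x)\subseteq\dots\subseteq\mathcal C_m(x)$.

Two independent random variables $U$ and $V$ describe the expert and the sample. The features $X$ and the label $Y$ are functions of $V$. Shown a set $\mathcal C$, the expert answers $f_{\hat Y}(U,V,\mathcal C)\in\mathcal C$. The reward of arm $i$ is
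$$r(i)=\mathbb I\{f_{\hat Y}(U,V,\mathcal C_i(X))=Y\}.$$
As in the algorithm of SG, it is zero whenever $Y\notin\mathcal C_i(X)$, including when the set is empty.

**Assumption 1 (Counterfactual monotonicity).** For every value of $(U,V)$, if $i\le j$ and $Y\in\mathcal C_i(X)$, then $r(i)\ge r(j)$.

Each round $t$ uses a fresh independent draw $(u_t,v_t)$. The learner sees $x_t$, pulls an arm $I_t$, and then sees $y_t$ and $r_t(I_t)$. Let $\mu_i=\mathbb E[r(i)]$ and let $i^*$ maximize $\mu_i$. The regret is
$$R(t)=\sum_{n\le t}(\mu_{i^*}-\mu_{I_n}).$$
Logarithms are natural unless indicated otherwise.

Counterfactual SE works in phases. At the start of a phase, all active arms are unexplored. While unexplored arms remain, it pulls their median $i$, taking the lower index when their number is even. One of three cases occurs:

- **(i)** The set $\mathcal C_i(x)$ misses $y$. Then $r(j)=0$ for all $j\le i$.
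- **(ii)** The expert succeeds. Then $r(j)=\mathbb I\{y\in\mathcal C_j(x)\}$ for all $j\le i$.
- **(iii)** The expert fails although $y\in\mathcal C_i(x)$. Then $r(j)=0$ for all $j\ge i$.

The algorithm records these values and marks these arms as explored. It also records a zero for any other arm whose set misses $y$.

Let $\hat\mu(i)$ be the average of the $\nu(i)$ values recorded for arm $i$, and let $\epsilon(i)=\sqrt{2\log T/\nu(i)}$. After each phase, arm $i$ is deactivated if
$$\hat\mu(i)+\epsilon(i)<\hat\mu(j)-\epsilon(j)\quad\text{for some active arm } j.\tag{1}$$
Once a single arm remains, it is used until round $T$.

**Remarks.** The pseudocode and the text of SG differ in two details. In case (i), the pseudocode marks no arm as explored and so pulls the same arm again. Moreover, the pseudocode records values only for unexplored arms, whereas the displayed formulas record them for all arms. Our counterexample covers all four resulting readings.

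## 3 Counterfactual Rewards through a Missing Data Lens

Consider two arms, so that every phase starts with arm 1. If the expert fails on a set containing the true label, arm 2 inherits the failure. If she succeeds, arm 2 inherits nothing and is tested on a new sample. Arm 2 thus has two opportunities to fail for each value it records.

To turn this into a counterexample, take labels $\{1,2\}$, true label $Y=1$, and three feature values:

| $x$ | probability | $\hat f(x)$ | $\mathcal C_1(x)$ | $\mathcal C_2(x)$ | $r(1)$ | $r(2)$ |
|---|---|---|---|---|---|---|
| $a$ | $1/2$ | $(1/2,1/2)$ | $\{1,2\}$ | $\{1,2\}$ | 0 | 0 |
| $b$ | $1/8$ | $(1/4,3/4)$ | $\{2\}$ | $\{1,2\}$ | 0 | 1 |
| $c$ | $3/8$ | $(1/2,1/2)$ | $\{1,2\}$ | $\{1,2\}$ | 1 | 1 |

The sets correspond to $q_1=1/2$ and $q_2=3/4$. These thresholds arise whenever exactly one of the two calibration samples has $x=b$, which has probability $7/32$. The expert picks the largest label offered when $x=a$ and the smallest otherwise.

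Assumption 1 holds, and $\mu_1=3/8<\mu_2=1/2$. However, the values recorded for arm 2 have mean at most $1/4$. This leads to the following theorem (proven in Appendix A).

**Theorem 1.** *On this instance, under each of the four readings, Counterfactual SE satisfies $\mathbb E[R(T)]/T\to1/8$ as $T\to\infty$. In particular, the claim is false.*

The faulty step in Appendix A of SG is the use of Hoeffding's inequality to bound the probability of the "clean event". That step treats the values recorded for arm $i$ as having mean $\mu_i$. Here the clean event has probability tending to zero, since the optimal arm cannot be deactivated on it.

One might hope that a better estimator would restore the bound. The next theorem rules this out (proven in Appendix B).

**Theorem 2.** *Let $m\ge2$, $L\ge3$, $T\ge8$ and $k=\min\{m,L-1,\lfloor T^{1/3}\rfloor\}$. For every algorithm, there is an instance with $m$ arms and $L$ labels that satisfies Assumption 1 and on which*
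$$\mathbb E[R(T)]\ge\sqrt{kT}/48.$$

For $L=k+1$, $m=k^2$ and $T=k^3$, the regret is at least $T^{2/3}/48$, whereas the claimed bound is $O(\sqrt T\log T)$.

**Remarks.** With these parameters, the construction does not rely on an unusual calibration set. It only needs each of $k$ labels, each of probability at least $1/(3k)$, to occur in that set. This happens with probability at least $1-ke^{-k/3}$.

## 4 Finding the Optimal Conformal Predictor using Unbiased Estimates

Arms that display the same set earn the same reward, whatever the expert answers. Unlike cases (ii) and (iii), this inference is available regardless of the outcome. Since the sets are nested, the $m$ arms display at most
$$K=\min\{m,L+1\}$$
distinct sets on any sample. We can therefore use EXP4, with the arms as policies and the distinct sets as actions.

**Algorithm 1.** Set $Z_0(i)=0$ for all $i$. In each round $t$:

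1. Let $\eta_t=\sqrt{\log m/(Kt)}$ and draw $I_t$ from the distribution $p_t(i)\propto e^{-\eta_tZ_{t-1}(i)}$.
2. Display $\mathcal C_{I_t}(x_t)$ and observe $r_t(I_t)$.
3. Let $P_t(i)$ be the total $p_t$-probability of the arms $j$ with $\mathcal C_j(x_t)=\mathcal C_i(x_t)$. Set $Z_t(i)=Z_{t-1}(i)+z_t(i)$, where
$$z_t(i)=\frac{(1-r_t(I_t))\,\mathbb I\{\mathcal C_i(x_t)=\mathcal C_{I_t}(x_t)\}}{P_t(i)}.$$

The following theorem bounds its regret (proven in Appendix C).

**Theorem 3.** *With or without Assumption 1, Algorithm 1 satisfies $\mathbb E[R(t)]\le2\sqrt{Kt\log m}$ for every $t\ge1$.*

This gives the rate in the claim whenever $L=O(\log T)$. For a fixed label set, it improves that rate by a factor of $\sqrt{\log T}$.

When there are many labels, monotonicity does help, because it guarantees that a small subset of the arms contains a nearly optimal one. This yields the following corollary (proven in Appendix D).

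**Corollary 4.** *Under Assumption 1, for every $T\ge2$, there is an algorithm with $\mathbb E[R(T)]=O(T^{2/3}\sqrt{\log T})$, uniformly in $m$ and $L$.*

For $m\ge2$ and $L\ge3$, Theorems 2 and 3 and Corollary 4 show that the optimal worst-case regret under Assumption 1 is
$$\min\{\sqrt{KT},\,T^{2/3}\}$$
up to constant and logarithmic factors.

Finally, the exact bound of the claim holds under stronger feedback. We say that *replay* is available if the learner may keep one draw $(u,v)$ for an entire phase, with every query still counted as a round. Cases (i)–(iii) then describe a single reward vector, and the binary search recovers it on all active arms.

*Counterfactual SE with replay* marks arms as explored in all three cases, records each active arm's reward exactly once per phase, and applies rule (1). It has the following guarantee (proven in Appendix E).

**Theorem 5.** *Let Assumption 1 hold, let $T\ge\sqrt m$, and let $B=\lfloor\log_2m\rfloor+1$. For every $t\le T$, Counterfactual SE with replay satisfies*
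$$\mathbb E[R(t)]\le16\sqrt{Bt\log T}+2=O\big(\sqrt{t\log m\log T}\big).$$

## 5 Discussion and Limitations

**Scope.** Neither corrected theorem is the original claim. Theorem 3 changes the algorithm and depends on $L$, while Theorem 5 changes the feedback. Theorems 1 and 2 show that both concessions in Theorem 3 are necessary in the original model.

**Feedback.** Replay requires an expert to answer several queries about one sample without being influenced by the earlier ones. This is plausible for a simulated expert but doubtful for a person.

**Human subject study.** Our results concern worst-case guarantees, and we ran no experiments. They do not contradict the regret that SG measured on their data, nor their comparison of strict and lenient systems.

## 6 Conclusions

Counterfactual monotonicity lets a learner infer many rewards from one answer, but those rewards form a biased sample. As a result, the regret bound stated for Counterfactual SE fails. Square-root regret with logarithmic dependence on $m$ remains attainable by short arguments, either at the cost of a factor of order $\sqrt L$ or with repeated queries on one sample.

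## A Proof of Theorem 1

First, run the phases forever with deactivation switched off. This process does not depend on $T$, and the actual algorithm follows it until the first deactivation or round $T$. Its phases are i.i.d. and have finite expected length.

Each phase starts by pulling arm 1:

- If $x=a$, both arms record 0 and the phase ends.
- If $x=c$, arm 1 records 1 and arm 2 is pulled next.
- If $x=b$, arm 1 records 0. Depending on the reading, either arm 2 is pulled next or arm 1 is pulled again.

A pull of arm 2 ends the phase. It occurs with probability $p=1/2$ if $x=b$ leads to arm 2, and with probability $p=(3/8)/(7/8)=3/7$ otherwise.

Arm 2 records exactly one value per phase. This value is 1 precisely when arm 2 is pulled and succeeds on its fresh sample. By the strong law of large numbers, $\hat\mu(2)\to p/2\le1/4$ almost surely.

The values that arm 1 records from its own pulls are i.i.d. with mean $3/8$. In the readings that also update explored arms, a pull of arm 2 additionally gives arm 1 a one if $x=c$, a zero if $x=b$, and nothing if $x=a$. These additional values are i.i.d. with mean $3/4$. In every reading, therefore, $\liminf\hat\mu(1)\ge3/8$ almost surely.

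Consequently, on almost every sample path there is a finite $N$ such that
$$\hat\mu(1)-\hat\mu(2)>1/10\quad\text{after every phase } n\ge N.\tag{2}$$

Fix such a path, switch deactivation on, and take $T$ large. After each of the first $N$ phases, both radii $\epsilon(i)$ exceed 1, so no arm is deactivated. From then on, (2) prevents the deactivation of arm 1.

Each arm records at least one value per phase. After $n_T=\lceil800\log T\rceil\ge N$ phases, both radii are therefore at most $1/20$. By (1) and (2), arm 2 is deactivated no later than phase $n_T$.

By the strong law, these phases take $O(\log T)$ rounds almost surely. Every later round has regret $1/8$, so $R(T)/T\to1/8$ almost surely. Since $0\le R(T)/T\le1/8$, bounded convergence completes the proof. ∎

## B Proof of Theorem 2

**Instances.** Name the labels $0,\dots,L-1$. Let $X$ be constant and let $\hat f_0>\hat f_1>\dots>\hat f_{L-1}$. Set
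$$\mathbb P(V=0)=\frac23,\qquad \mathbb P(V=v)=\frac1{3k}\ \text{ for } v\in[k],\qquad Y=\max\{V,1\}.$$
Fix any calibration set of size $m$ whose set of labels is $[k]$. Every arm then displays one of the sets $S_i=\{0,\dots,i\}$ with $i\in[k]$, and each $S_i$ is displayed by some arm.

Given a nonincreasing sequence $g_1,\dots,g_k$ in $[0,1]$, let $U\in\{0,\dots,k\}$ be independent of $V$ with $\mathbb P(U\ge i)=g_i$. Shown $S_i$, the expert answers $Y$ if $1\le V\le i$, or if $V=0$ and $U\ge i$. Otherwise she answers 0, which is wrong.

Shrinking a set while keeping $Y$ in it preserves success, so Assumption 1 holds. The mean reward of $S_i$ is
$$\frac i{3k}+\frac23\,g_i.$$

In instance 0, take $g_i=3/4-i/(2k)$, so that every mean equals $1/2$. In instance $j\in[k]$, increase $g_j$ alone by
$$\delta=\frac18\sqrt{\frac kT}\le\frac1{8k}.$$
The sequence remains nonincreasing and stays in $[1/4,3/4]$. The set $S_j$ is now better than every other set by $2\delta/3$.

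**Information.** Reveal $v_t$ to the learner after each round, which can only help it. Let $\mathbb P_j$ be the law of the resulting history in instance $j$, and let $N_j$ count the rounds that display $S_j$.

The conditional law of a round's feedback differs between instances 0 and $j$ only if $S_j$ is displayed and $v_t=0$. For Bernoulli distributions, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule for relative entropy thus gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac23\cdot\frac{16}3\,\delta^2\,\mathbb E_0[N_j]\le4\delta^2\,\mathbb E_0[N_j].$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, together with $0\le N_j\le T$, yields
$$\mathbb E_j[N_j]\le\mathbb E_0[N_j]+T\delta\sqrt{2\,\mathbb E_0[N_j]}.$$
Now average over $j$, using $\sum_jN_j=T$, the concavity of the square root, and $k\ge2$:
$$\frac1k\sum_{j=1}^k\mathbb E_j[N_j]\le\frac Tk+T\delta\sqrt{\frac{2T}k}=\frac Tk+\frac{\sqrt2}8\,T\le\frac{3T}4.$$
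In some instance $j$, the expected regret is therefore at least $(2\delta/3)(T/4)=\sqrt{kT}/48$. ∎

## C Proof of Theorem 3

Condition on the rounds before $n$ and on $(u_n,v_n)$. Arm $I_n$ displays the same set as arm $i$ with probability $P_n(i)$, and in that case the two arms have the same reward. Hence, conditionally,
$$\mathbb E[z_n(i)]=1-r_n(i),\qquad \mathbb E\Big[\sum_ip_n(i)z_n(i)^2\Big]\le\sum_i\frac{p_n(i)}{P_n(i)}\le K.\tag{3}$$
The last inequality holds because each distinct set contributes exactly 1 to the sum.

Define
$$\Phi_n(\eta)=-\frac1\eta\log\Big(\frac1m\sum_ie^{-\eta Z_n(i)}\Big).$$
By the power mean inequality, $\Phi_n$ is nonincreasing in $\eta$. Set $\eta_0=\eta_1$. Since $\eta_n\le\eta_{n-1}$,
$$\begin{aligned}
\Phi_n(\eta_n)-\Phi_{n-1}(\eta_{n-1})
&\ge\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)\\
&=-\frac1{\eta_n}\log\sum_ip_n(i)e^{-\eta_nz_n(i)}\\
&\ge\sum_ip_n(i)z_n(i)-\frac{\eta_n}2\sum_ip_n(i)z_n(i)^2.
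\end{aligned}$$
The last step uses $-\log w\ge1-w$ for $w>0$ and $1-e^{-z}\ge z-z^2/2$ for $z\ge0$.

We have $\Phi_0=0$ and $\Phi_t(\eta_t)\le Z_t(i^*)+(\log m)/\eta_t$. Moreover, $\sum_ip_n(i)z_n(i)=1-r_n(I_n)$, which has expectation $1-\mathbb E[\mu_{I_n}]$ because $I_n$ is independent of $(u_n,v_n)$. Summing over $n\le t$, taking expectations and applying (3), we obtain
$$\mathbb E[R(t)]\le\frac{\log m}{\eta_t}+\frac K2\sum_{n\le t}\eta_n\le2\sqrt{Kt\log m},$$
where we used $\sum_{n\le t}n^{-1/2}\le2\sqrt t$. ∎

## D Proof of Corollary 4

Let $A$ be the first index $i$ with $Y\in\mathcal C_i(X)$, and let $A=m+1$ if there is none. The learner observes $A$ in every round. By Assumption 1, for $i\le j$, we can have $r(j)>r(i)$ only if $i<A\le j$. Thus
$$\mu_j-\mu_i\le\mathbb P(i<A\le j).\tag{4}$$

Let $n=\lceil T^{1/3}\rceil$. Pull arbitrary arms for $n-1$ rounds and observe $A_1,\dots,A_{n-1}$. Then run Algorithm 1 on the arms in
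$$G=\{1,A_1,\dots,A_{n-1}\}\cap[m].$$
If $G$ has a single element, simply pull that arm.

Let $J$ be the largest element of $G$ not exceeding $i^*$, and let $A_n$ be an independent copy of $A$. If $J<A_n\le i^*$, then $A_n$ is the unique largest among those of $A_1,\dots,A_n$ that do not exceed $i^*$. By symmetry, this has probability at most $1/n$. It follows from (4) that $\mathbb E[\mu_{i^*}-\mu_J]\le1/n$.

Since $|G|\le n$, applying Theorem 3 conditionally on $G$ gives
$$\mathbb E[R(T)]\le n+\frac Tn+2\sqrt{nT\log n}=O\big(T^{2/3}\sqrt{\log T}\big).$$
∎

## E Proof of Theorem 5

Each query reduces the number of unexplored arms from $h$ to at most $\lfloor h/2\rfloor$. A phase therefore lasts at most $B$ rounds.

Draw the i.i.d. reward vectors of phases $1,\dots,T$ in advance, and let $\bar r_n$ be the average of the first $n$. After phase $n$, every active arm has $\hat\mu(i)=\bar r_n(i)$ and radius $\epsilon_n=\sqrt{2\log T/n}$.

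Hoeffding's inequality gives
$$\mathbb P(|\bar r_n(i)-\mu_i|>\epsilon_n)\le2e^{-2n\epsilon_n^2}=2T^{-4}.$$
Hence, outside an event of probability at most $2mT^{-3}\le2/T$, we have $|\bar r_n(i)-\mu_i|\le\epsilon_n$ for all $i\in[m]$ and $n\le T$. The exceptional event contributes at most 2 to $\mathbb E[R(t)]$.

Outside that event, rule (1) never deactivates $i^*$. An arm $i$ pulled in phase $n\ge2$ survived the comparison with $i^*$ after phase $n-1$, so
$$\mu_{i^*}-\mu_i\le4\epsilon_{n-1}\le8\sqrt{\log T/n}.$$
The final bound also holds for $n=1$, because $T\ge\sqrt m$ forces $T\ge2$. Round $\tau$ belongs to a phase $n\ge\tau/B$, and therefore
$$R(t)\le\sum_{\tau\le t}8\sqrt{B\log T/\tau}\le16\sqrt{Bt\log T}.$$
∎
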